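# Beyond One Half in Budgeted Influence Maximization for Multiple Products

Claude

*Autonomous unpublished manuscript*

## Abstract

A social platform has to choose initial adopters for $k$ products. Every user accepts only a few recommendations, every product has its own budget, and the price of a recommendation depends on both the product and the user. Du, Liang, Balcan and Song gave an algorithm for this problem with an approximation factor of roughly $\max\{k_a,1\}/(2k+2)$, where $k_a$ is the number of budgets that it exhausts. This factor can be of order $1/k$, and it never reaches $1/2$.

We give a randomized polynomial-time algorithm with factor $0.53$ for any number of products and arbitrary costs. It satisfies every constraint exactly and needs only value queries to the influence functions, which may be any monotone submodular functions. We also show that polynomially many value queries cannot achieve the factor $0.632$. Since $0.632<1-1/e$, non-uniform costs make the problem strictly harder than uniform costs.

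## 1 Introduction

When several campaigns run on one social network, they compete for the same influential users. Du et al. (2013, 2017) modeled the platform's task by three requirements.

- **Multiple products:** each product has its own diffusion network and time window, and hence its own submodular influence function.
- **User constraint:** each user receives a bounded number of products.
- **Product constraint:** the users chosen for a product must fit within its budget.

Their main theorem gives the factor
$$\frac{\max\{k_a,1\}}{(2k+2)(1+3\delta)}$$
in nearly linear time, where $\delta$ is an accuracy parameter. We ask which factor is possible in polynomial time when $k$ is part of the input.

Several special cases admit the factor $1-1/e-\epsilon$. For constant $k$ this is due to Chekuri et al. (2010), with an exponent that grows with $k$. For uniform costs it follows from continuous greedy and the dependent rounding of the same paper; see also Lakhotia and Kempe (2019). With additive influence functions and one product per user, we obtain the generalized assignment problem (Fleischer et al., 2011; Feige and Vondrák, 2006). The submodular multiple knapsack algorithm of Fairstein et al. (2020) requires costs and values that do not depend on the knapsack. The recent $(1/2-\epsilon)$-approximation of Chen et al. (2026) for $k$-submodular objectives assumes a fixed number of knapsacks.

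Less is known in general. Contention resolution schemes (Chekuri et al., 2014) give a constant factor, because each product–user pair lies in only one knapsack. Klimm and Knaack (2026) call the case of one product per user *budgeted submodular welfare*. They obtain about $1/14.85$, even online in random order and for more general objectives. No analysis against the usual fractional knapsack relaxation can pass $1/2$: its integrality gap already tends to $2$ for two users of cost slightly above half the budget. The configuration approach of Fleischer et al. avoids this gap, but it loses once in the single-product problem and again in resolving conflicts. Here it would give at best $(1-1/e)^2\approx0.40$. We know of no earlier guarantee above this value for the general problem.

Our contributions are as follows.

- We give a polynomial-time **$0.53$-approximation** for arbitrary costs, budgets, user limits and numbers of products (Theorem 2).
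- We bound the loss from diminishing returns and the loss from conflicts together, through one inequality about a single user (Theorem 1). The two losses therefore do not multiply.
- We prove that the factor **$0.632$ is impossible** with polynomially many value queries (Theorem 3).

The gain is in the approximation factor. Our running time is a polynomial of very large degree, and we report no experiments. We treat the per-user limits of the influence maximization problem, and not the arbitrary matroids that the framework of Du et al. also allows.

Section 2 formulates the problem and a relaxation. Section 3 gives the algorithm, and Section 4 its guarantees. Complete proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Influence of Multiple Products

Let $\mathcal L$ be a set of $k$ products and $\mathcal V$ a set of $n$ users. Product $i$ has a monotone submodular function $f_i:2^{\mathcal V}\to\mathbb R_{\ge0}$ with $f_i(\emptyset)=0$, given by a value oracle. The weighted influence $a_i\sigma_i(\cdot,T_i)$ in the continuous-time cascade model is such a function (Gomez-Rodriguez and Schölkopf, 2012, Theorem 4).

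Write $f_i(j\mid S)=f_i(S\cup\{j\})-f_i(S)$. For $q\in[0,1]^{\mathcal V}$, let $F_i(q)$ be the expected value of $f_i$ on a set that contains each $j$ independently with probability $q_j$.

### 2.2 User and Product Constraints

User $j$ accepts at most $u_j$ products, where $u_j$ is a positive integer. Assigning product $i$ to user $j$ costs $c_{ij}>0$, and each budget is scaled to $1$. With $c_i(S)=\sum_{j\in S}c_{ij}$, the problem is
$$\max\ f(R)=\sum_i f_i(R_i)\quad\text{subject to}\quad c_i(R_i)\le1\ \ \forall i,\qquad |\{i:j\in R_i\}|\le u_j\ \ \forall j. \tag{1}$$

Let $O=(O_i)$ be an optimal solution, and assume $f(O)>0$. We scale the objective so that $\max\{f_i(\{j\}):c_{ij}\le1\}$ lies in $[1/2,1]$. In particular $f(O)\ge1/2$.

### 2.3 Overall Relaxation

Fix $\delta$ such that $1/\delta\ge2$ is an integer. A **plan** for product $i$ is a pair $\tau=(i,H_\tau)$ with $H_\tau\subseteq\mathcal V$, $|H_\tau|\le4\delta^{-4}$ and $c_i(H_\tau)\le1$. Its remaining budget and its *light* users are
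$$b_\tau=1-c_i(H_\tau),\qquad L_\tau=\{j\notin H_\tau:\ c_{ij}\le\delta^3b_\tau/4\}.$$
Guessing a few elements so that the others are light is a standard device (Kulik et al., 2013).

Let $\mathcal P$ be the polytope of vectors $\xi=(p,y,w)$ that satisfy
$$
\begin{aligned}
&\textstyle\sum_{\tau\text{ plan for }i}p_\tau=1 &&\text{for each product } i,\\
&\textstyle\sum_\tau y_{\tau j}\le u_j &&\text{for each user } j,\\
&0\le w_{\tau j}\le y_{\tau j}\le p_\tau &&\text{for all }\tau,j,\\
&y_{\tau j}=p_\tau\ \ (j\in H_\tau),\qquad y_{\tau j}=0\ \ (j\notin H_\tau\cup L_\tau) &&\text{for all }\tau,\\
&\textstyle\sum_{j\in L_\tau}c_{ij}y_{\tau j}\le b_\tau p_\tau &&\text{for each plan }\tau\text{ for } i.
\end{aligned}
$$
Here $p_\tau$ is the probability of using plan $\tau$, and $y_{\tau j}$ is the probability of using it together with user $j$. The variable $w_{\tau j}$ is the influence credited to that user. The number of variables is $M=k\,n^{O(\delta^{-4})}$, and the total credit is $W(\xi)=\sum_{\tau,j}w_{\tau j}$.

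The polytope does not involve the functions $f_i$. To compare credits with real influence, define for a plan $\tau$ for $i$ and sets $S,A\subseteq\mathcal V$ the linear function
$$\Delta_{\tau,S,A}(\xi)=p_\tau f_i(S)+\sum_{j\in A}\bigl(y_{\tau j}f_i(j\mid S)-w_{\tau j}\bigr).$$
The inequalities $\Delta_{\tau,S,A}\ge0$ refine those defining the extension $f^*$ of Calinescu et al. (2007), which correspond to $A=\mathcal V$. We will use only a sample of them.

## 3 Algorithm

Algorithm 1 searches for a good point of $\mathcal P$, and Algorithm 2 rounds it. Both use the function
$$h(x,q)=1-(1-q)^{1/x}\quad(0\le q\le x\le1,\ x>0),\qquad h(0,0)=0.$$
It measures the fraction of a user's credit that a product retains when it requests the user with probability $x$ and is served with probability $q$.

Given vectors $q\le x$ in $[0,1]^{\mathcal V}$, put $h_j=h(x_j,q_j)$. A **test** for $(x,q)$ is the following random pair $(S,A)$. Draw $\theta$ uniformly from $(0,1)$ and let $A=\{j:h_j>\theta\}$. Then put each $j\in A$ into $S$ independently with probability
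$$z_j(\theta)=1-\frac{1-q_j}{(1-\theta)^{x_j}}.$$

**Algorithm 1: Learning the Credits**

1. Set $\alpha=0.5308$, $T=(3Mn/\delta)^2$ and $\eta=1/(n\sqrt T)$.
2. For $t=1,\dots,T$:
   - Let $\xi_t$ be the Euclidean projection of $\eta\sum_{s<t}\nabla\ell_s$ onto $\mathcal P$.
   - For each plan $\tau=(i,H_\tau)$ with $p_\tau>0$ in $\xi_t$, run Steps 1–2 of Algorithm 2 on $\xi_t$ with $\tau_i$ fixed to $\tau$. Draw a test $(S_\tau,A_\tau)$ for the resulting vectors $(x_i,q_i)$.
   - Define the linear function $\ell_t=\alpha W+\sum_{\tau:\,p_\tau>0}\Delta_{\tau,S_\tau,A_\tau}$.
3. Choose $t\in\{1,\dots,T\}$ uniformly, and return the output of a fresh run of Algorithm 2 on $\xi_t$.

**Algorithm 2: Rounding a Fixed Point $\xi\in\mathcal P$**

1. Each product $i$ independently draws a plan $\tau_i$ according to $p$. Set $x_{ij}=y_{\tau_ij}/p_{\tau_i}$ and $\omega_{ij}=w_{\tau_ij}/p_{\tau_i}$.
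2. For each user $j$, choose $(q_{ij})_i$ to maximize $\sum_i\omega_{ij}h(x_{ij},q_{ij})$ subject to $0\le q_{ij}\le x_{ij}$ and $\sum_iq_{ij}\le u_j$. Break ties by a fixed rule.
3. Independently for each user $j$, place consecutive half-open intervals of lengths $(1-\delta)q_{ij}$ in $[0,u_j)$, and draw $U_j$ uniformly from $[0,1)$. Put $j$ into $R_i$ if the interval of product $i$ meets $U_j+\mathbb Z$.
4. Return $G_i=R_i$ if $c_i(R_i)\le1$, and $G_i=\emptyset$ otherwise.

Step 3 enforces the user constraints and Step 4 the budgets, so the output is always feasible. Given the plans, $R_i$ contains each user $j$ independently with probability $(1-\delta)q_{ij}$.

**Remark 1.** Drawing configurations independently and settling conflicts item by item follows Fleischer et al. (2011) and Feige and Vondrák (2006). Generating inequalities from the rounding procedure is the round-or-cut idea (Carr et al., 2000). We implement it with the lazy projection method of Zinkevich (2003).

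**Remark 2.** We analyze exact computations, but approximate ones suffice. The projection is a convex quadratic program, and Step 2 of Algorithm 2 is a separable concave program. Solving the latter to additive error $\epsilon$ per user costs at most $n\epsilon$ in the guarantee. Oracle errors of at most $\epsilon$ change each $\ell_t$ by at most $k(2n+1)\epsilon$ on $\mathcal P$. The proof of Theorem 2 leaves an additive slack of $\delta/5$, which absorbs these errors and finite-precision sampling at inverse polynomial accuracy. In particular, influence values may be estimated by simulating cascades.

## 4 Theoretical Guarantees

We begin with the decision of one user in Step 2 of Algorithm 2. The general guarantee is built on this case.

### 4.1 A Single User

**Intuition.** If all requests $x_i$ are tiny, their sum is concentrated and nearly all of them can be served. Each product then retains about $1-1/e$ of its credit, and the loss comes from diminishing returns. If all requests are $0$ or $1$, a served product retains everything, and the loss comes from collisions. Each loss is thus largest where the other vanishes. The following theorem covers every mixture of request sizes.

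**Theorem 1.** *Let $(x_i,\omega_i)\in[0,1]\times\mathbb R_{\ge0}$, $i=1,\dots,k$, be independent, finitely supported random pairs, with $\omega_i=0$ whenever $x_i=0$. If $u\ge1$ and $\sum_i\mathbb Ex_i\le u$, then*
$$\mathbb E\max\Bigl\{\sum_i\omega_ih(x_i,q_i):\ 0\le q_i\le x_i,\ \sum_iq_i\le u\Bigr\}\ \ge\ 0.5308\sum_i\mathbb E\omega_i.$$

**Analysis.** It suffices to treat $u=1$. Suppose that the user sells attention at unit price $\theta$, and let $d_i(\theta)\le x_i$ be the amount that product $i$ would buy. The maximum is at least $\int_0^\infty\min\{1,\sum_id_i(\theta)\}\,d\theta$. We therefore need a lower bound on a truncated sum. Put
$$\lambda=0.0496,\qquad\chi(s)=\min\{4s^2,s\}.$$

**Claim 1.** *Let $d_1,\dots,d_k\in[0,1]$ be independent, with $\mu=\sum_i\mathbb Ed_i\le1$ and $\nu=\sum_i\mathbb Ed_i^2$. Then*
$$\mathbb E\min\Bigl\{1,\sum_id_i\Bigr\}\ \ge\ \mu-\frac{\mu^2+\nu}4+\lambda\chi(\mu).$$

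After integration over $\theta$, the terms without $\chi$ yield exactly $1/2$ for every request size. They come from the inequality $\min\{1,D\}\ge D-D^2/4$, which is tight only at $D=0$ and $D=2$. A characteristic function estimate limits how closely a compound Poisson variable can concentrate on these two points. This gives the term $\lambda\chi$, which adds more than $0.0308$.

### 4.2 General Case

**Intuition.** By Theorem 1, the rounding retains an $\alpha$ fraction of the total credit in expectation. The tests measure the difference between this retained credit and real influence. If a point overstates its credits, the tests reveal a violated inequality on average, and Algorithm 1 moves away from that point. A point that encodes a nearly optimal allocation passes every test, so the algorithm does almost as well as this point.

**Theorem 2.** *Algorithm 1 returns a feasible solution $G$ of Problem (1) with*
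$$\mathbb Ef(G)\ge(0.5308-3\delta)\,f(O).$$
*Its running time is polynomial in the input size and in $n^{1/\delta^4}$. Taking $\delta=10^{-4}$ gives a polynomial-time $0.53$-approximation.*

**Analysis.** First, the relaxation contains a point with almost optimal credit that passes all tests.

**Claim 2.** *There is $\xi^*\in\mathcal P$ with $W(\xi^*)\ge(1-\delta)f(O)$ and $\Delta_{\tau,S,A}(\xi^*)\ge0$ for all $\tau,S,A$.*

Second, a test measures the influence of the rounded set exactly. This identity adapts the Poisson clock argument of Calinescu et al. (2007), with a separate running time for each user's clock.

**Claim 3.** *A test $(S,A)$ for $(x,q)$ satisfies $\Pr[j\in A]=h(x_j,q_j)$ and*
$$\mathbb E\Bigl[f_i(S)+\sum_{j\in A}x_jf_i(j\mid S)\Bigr]=F_i(q).$$

Third, enforcing the budgets costs little.

**Claim 4.** *Conditionally on the plans drawn in Algorithm 2, $\mathbb Ef_i(G_i)\ge(1-\delta)^2F_i(q_i)$.*

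Finally, the iterates compete with every fixed point.

**Claim 5.** *In every run of Algorithm 1 and for every $\xi\in\mathcal P$,*
$$\frac1T\sum_{t=1}^T\ell_t(\xi_t)\ge\frac1T\sum_{t=1}^T\ell_t(\xi)-\frac\delta2.$$

Theorem 1 and Claim 3 show that $\mathbb E\ell_t(\xi_t)$ is at most the expected value of $\sum_iF_i(q_i)$ when $\xi_t$ is rounded. Claims 2 and 5 show that the average of $\ell_t(\xi_t)$ is at least about $\alpha f(O)$. Claim 4 then gives Theorem 2.

### 4.3 Hardness

**Intuition.** In the hard instances for submodular welfare, each product has a hidden set of good users, and an algorithm that misses these sets obtains only $1-1/e$ (Mirrokni et al., 2008; Vondrák, 2013). We adapt this construction by adding a second hidden layer. Users are grouped into blocks, and the optimum leaves a hidden quarter of the blocks unused. An algorithm can reach $1-1/e$ only by using all blocks evenly.

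We then add one product per block, which can afford either the whole block or one expensive private user. These products gain from an empty block, but gain nothing from a block that is three quarters full. The algorithm must give up value on one of the two kinds of product.

**Theorem 3.** *No randomized algorithm that makes polynomially many value queries has expected approximation factor $0.632$ for Problem (1), even if $u_j=1$ for all $j$.*

**Analysis.** We construct instances with optimum at least $1.00698$. With high probability, all queries are answered as by public functions under which no feasible solution has value above $0.63634$. The functions are general monotone submodular functions. We do not claim that they arise from a diffusion model.

## 5 Conclusion

For budgeted influence maximization with arbitrary submodular influence functions, the best factor attainable in polynomial time with value queries lies between $0.53$ and $0.632$. It is above $1/2$ for any number of products, and strictly below the factor $1-1/e$ of the uniform cost case. We leave open the exact threshold, and whether a factor above $1/2$ is possible in nearly linear time or under a general matroid.

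## Appendix A: Complete Proofs

### A.1 A Single User

**Proof of Claim 1.**

*Passing to a compound Poisson sum.* Fix $i$ and $y\ge0$, and let $d_{i,1},d_{i,2},\dots$ be independent copies of $d_i$. The sequence
$$r\mapsto\mathbb E\min\{1,y+d_{i,1}+\dots+d_{i,r}\}$$
has nonincreasing increments, since $\min\{1,\cdot\}$ is concave and the copies are nonnegative. By Jensen's inequality, replacing $d_i$ by the sum of a Poisson$(1)$ number of copies cannot increase the left side of the claim.

Make this replacement independently for every $i$, and call the total $D$. Then $\mathbb ED=\mu$ and $\mathbb ED^2=\mu^2+\nu$. The characteristic function of a compound Poisson variable gives
$$\mathbb E\cos\pi D=e^{-a}\cos b,\qquad a=\sum_i\mathbb E(1-\cos\pi d_i),\quad b=\sum_i\mathbb E\sin\pi d_i.$$

*Reduction to a cosine bound.* Let $\rho=\min\{D,|D-2|,1\}$. For $D\ge0$,
$$\min\{1,D\}=D-\tfrac14D^2+\tfrac14\min\{D,|D-2|\}^2\ \ge\ D-\tfrac14D^2+\tfrac14\rho^2.$$
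Since $1.4^2/(4\pi^2)>\lambda$, it suffices to prove $\pi\sqrt{\mathbb E\rho^2}\ge1.4\sqrt{\chi(\mu)}$.

The function $t\mapsto\cos\sqrt t$ is convex on $[0,\pi^2]$, because $(\sin s)/s$ decreases on $(0,\pi]$. Also $\cos\pi\rho\le\cos\pi D$, since the two are equal unless $\rho=1$. Hence $\cos\bigl(\pi\sqrt{\mathbb E\rho^2}\bigr)\le e^{-a}\cos b$. As the cosine decreases on $[0,\pi]$, it remains to show
$$e^{-a}\cos b\le\cos\bigl(1.4\sqrt{\chi(\mu)}\bigr). \tag{2}$$

*The cosine bound.* For $d\in[0,1]$ we have $1-\cos\pi d=2\sin^2(\pi d/2)\ge2d^2$ and $\pi d(1-d)\le\sin\pi d\le\pi d$. The lower bound on the sine follows from $\sin s\ge s-s^3/6$ for $d\le1/2$, and by symmetry otherwise. Thus
$$a\ge2\nu,\qquad 0\le\pi(\mu-\nu)\le b\le\pi.$$
If $b\ge\pi/2$, the left side of (2) is nonpositive and we are done. Otherwise $\cos b\le e^{-b^2/2}$, so the left side is at most $e^{-\Lambda}$, where
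$$\Lambda=2\nu+4.9(\mu-\nu)^2.$$

Let $\psi(t)=-\ln\cos(1.4\sqrt t)$. We must show $\Lambda\ge\psi(\chi(\mu))$. The power series of $\psi$ has nonnegative coefficients, so $\psi$ is convex on $[0,1]$. Moreover $\psi(0)=0$, $\psi(1/4)<0.27$ and $\psi(1)<1.78$.

**Case 1.** Suppose $\mu\le1/4$, so that $\chi(\mu)=4\mu^2$. Using $2\nu\ge8\mu\nu$,
$$\Lambda\ge4.9\mu^2-1.8\mu\nu+4.9\nu^2\ge4.7\mu^2.$$
By convexity, $\psi(4\mu^2)\le16\mu^2\psi(1/4)\le4.32\mu^2$.

**Case 2.** Suppose $\mu\ge1/4$, so that $\chi(\mu)=\mu$. Then
$$\Lambda=2\mu-2(\mu-\nu)+4.9(\mu-\nu)^2\ge2\mu-0.21.$$
This linear function equals $0.29$ at $\mu=1/4$ and $1.79$ at $\mu=1$. It exceeds the convex function $\psi$ at both endpoints, and hence on the whole interval. ∎

**Proof of Theorem 1.**

*Reduction to $u=1$.* If $q'$ is feasible for the requests $x_i/u$ and capacity $1$, then $uq'$ is feasible for the requests $x_i$ and capacity $u$. Bernoulli's inequality gives $0\le1-uq_i'\le(1-q_i')^u$, so $h(x_i,uq_i')\ge h(x_i/u,q_i')$. We may therefore assume $u=1$.

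*Demands at a price.* For $x\in(0,1]$ and $s\in[0,1)$, let
$$g_x(s)=(1-xs)^{1/x-1}.$$
This function is nonincreasing in $s$, and $h(x,q)=\int_0^{q/x}g_x(s)\,ds$. For $\theta>0$, let $s_i(\theta)$ be the length of the interval $\{s\in[0,1):\omega_ig_{x_i}(s)>\theta x_i\}$, with $s_i(\theta)=0$ if $x_i=0$. Put
$$d_i(\theta)=x_is_i(\theta),\qquad D(\theta)=\sum_id_i(\theta).$$
If $x_i>0$ and $\Phi$ is Lipschitz with $\Phi(0)=0$, Fubini's theorem gives
$$\int_0^\infty x_i\Phi(s_i(\theta))\,d\theta=\omega_i\int_0^1g_{x_i}(s)\Phi'(s)\,ds. \tag{3}$$

Each $d_i$ is nonincreasing and right-continuous. Let $\theta^*=\inf\{\theta>0:D(\theta)\le1\}$. If $\theta^*=0$, take $q_i=d_i(0+)$. Otherwise $D(\theta^*)\le1\le D(\theta^*-)$, and we take $q_i\in[d_i(\theta^*),d_i(\theta^*-)]$ with sum $1$. In both cases $q$ is feasible, and $\sum_i\min\{q_i,d_i(\theta)\}=\min\{1,D(\theta)\}$ for all $\theta>0$. Applying (3) with $\Phi(s)=\min\{s,q_i/x_i\}$ yields
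$$\sum_i\omega_ih(x_i,q_i)=\int_0^\infty\min\{1,D(\theta)\}\,d\theta. \tag{4}$$

*A bound at each price.* The function $\phi(s)=s-s^2/4+\lambda\chi(s)$ is the minimum of two quadratics, both concave because $4\lambda<1/4$. So $\phi$ is concave, and $\phi(0)=0$. Since $\sum_i\mathbb Ex_i\le1$, Jensen's inequality, with any missing weight placed at $0$, gives
$$\phi\Bigl(\sum_i\mathbb E[x_is_i(\theta)]\Bigr)\ge\sum_i\mathbb E\bigl[x_i\phi(s_i(\theta))\bigr].$$
For fixed $\theta$, the variables $d_i(\theta)$ satisfy the hypotheses of Claim 1. Therefore
$$\mathbb E\min\{1,D(\theta)\}\ge\sum_i\mathbb E\bigl[x_i\Phi_{x_i}(s_i(\theta))\bigr],\qquad\Phi_x(s)=s-\frac{1+x}4s^2+\lambda\chi(s).$$

*Integration.* By (3) and (4), it suffices to show $\int_0^1g_x\Phi_x'\ge0.5308$ for every $x\in(0,1]$. First,
$$\int_0^1g_x(s)\Bigl(1-\frac{1+x}2s\Bigr)ds=\Bigl[-\tfrac12(1-s)(1-xs)^{1/x}\Bigr]_0^1=\frac12.$$
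Next, $g_x(s)\ge e^{-s}$. This is clear for $x=1$, and for $x<1$ it follows from $\ln(1-xs)\ge-xs/(1-xs)\ge-xs/(1-x)$. Since $\chi$ is increasing,
$$\int_0^1g_x\chi'\ge\int_0^{1/4}8se^{-s}\,ds+\int_{1/4}^1e^{-s}\,ds=8-9e^{-1/4}-e^{-1}>0.6229.$$
Finally, $1/2+0.0496\cdot0.6229>0.5308$. ∎

### A.2 General Case

**Proof of Claim 2.** Fix a product $i$. If $|O_i|\le4\delta^{-4}$, set $H=O_i'=O_i$.

Otherwise, sort $O_i$ by nonincreasing cost, and split its first $4\delta^{-4}$ users into $1/\delta$ consecutive groups of size $4\delta^{-3}$. By submodularity, the losses $f_i(O_i)-f_i(O_i\setminus Q)$ over these groups $Q$ sum to at most $f_i(O_i)$. Choose a group $Q$ with loss at most $\delta f_i(O_i)$. Let $O_i'=O_i\setminus Q$, and let $H$ consist of the users preceding $Q$. Every user after $Q$ costs at most
$$\delta^3c_i(Q)/4\le\delta^3(1-c_i(H))/4,$$
and so is light for the plan $(i,H)$.

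In both cases, give the plan $\tau=(i,H)$ probability $1$. Fix an order on $O_i'$. For $j\in O_i'$, set $y_{\tau j}=1$ and let $w_{\tau j}\in[0,1]$ be the marginal gain of $j$ over its predecessors in $O_i'$. Set all other variables to zero. The resulting point $\xi^*$ lies in $\mathcal P$, and
$$W(\xi^*)=\sum_if_i(O_i')\ge(1-\delta)f(O).$$

For an unused plan, $\Delta_{\tau,S,A}(\xi^*)=0$. For a used plan, submodularity and monotonicity give
$$\sum_{j\in A}w_{\tau j}\le f_i(A\cap O_i')\le f_i(S)+\sum_{j\in A\cap O_i'}f_i(j\mid S),$$
which is the required inequality. ∎

**Proof of Claim 3.** The first statement is immediate. For the second, extend $z_j$ by $z_j(\theta)=0$ for $\theta\ge h_j$. Since $1-q_j=(1-h_j)^{x_j}$, the function $z_j:[0,1)\to[0,1]$ is continuous, with $z_j(0)=q_j$. For $\theta<h_j$,
$$(1-\theta)z_j'(\theta)=-x_j(1-z_j(\theta)).$$
Let $\Gamma(\theta)=F_i(z(\theta))=\mathbb E[f_i(S)\mid\theta]$. By multilinearity, $(1-z_j)\,\partial_jF_i(z)=\mathbb E[f_i(j\mid S)\mid\theta]$ at $z=z(\theta)$. Hence, except at finitely many points,
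$$-\frac d{d\theta}\bigl[(1-\theta)\Gamma(\theta)\bigr]=\mathbb E\Bigl[f_i(S)+\sum_{j\in A}x_jf_i(j\mid S)\Bigm|\theta\Bigr].$$
As $\Gamma$ is continuous and bounded, the integral of the left side over $(0,1)$ is $\Gamma(0)=F_i(q)$. ∎

**Proof of Claim 4.** We use the correlation argument of Chekuri et al. (2014). Condition on the plans, write $\tau=\tau_i$, and let $\mathcal E$ be the event $c_i(R_i)\le1$. Note that $R_i\subseteq H_\tau\cup L_\tau$.

We first show $\Pr[\mathcal E\mid j\in R_i]\ge1-\delta$ whenever $q_{ij}>0$. If $b_\tau=0$, then $L_\tau=\emptyset$ and $\mathcal E$ always holds. Otherwise let $C=c_i((R_i\cap L_\tau)\setminus\{j\})$, which is independent of the event $j\in R_i$. The constraints of $\mathcal P$ and the definition of light users give
$$\mathbb EC\le(1-\delta)b_\tau,\qquad\operatorname{Var}C\le\delta^3b_\tau^2/4.$$
If $\mathcal E$ fails, then $C>(1-\delta^3/4)b_\tau\ge\mathbb EC+\delta b_\tau/2$. By Chebyshev's inequality this has probability at most $\delta$.

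Now order the users and write
$$f_i(G_i)=\sum_j\mathbf 1[j\in R_i]\,\mathbf 1[\mathcal E]\,f_i\bigl(j\mid\{j'\in R_i:j'<j\}\bigr).$$
Given $j\in R_i$, the last two factors are nonincreasing functions of the other membership indicators. Harris's inequality (1960) states that two nonincreasing functions of independent Bernoulli variables have nonnegative covariance. Hence
$$\mathbb Ef_i(G_i)\ge(1-\delta)\,\mathbb Ef_i(R_i)=(1-\delta)F_i((1-\delta)q_i).$$
All second derivatives of $F_i$ are nonpositive, so $t\mapsto F_i(tq_i)$ is concave. It vanishes at $0$, which gives $F_i((1-\delta)q_i)\ge(1-\delta)F_i(q_i)$. ∎

**Proof of Claim 5.** This is the standard "be the leader" argument (Kalai and Vempala, 2005). Put $\ell_0(\xi)=-\|\xi\|^2/(2\eta)$. Then $\xi_{t+1}$ maximizes $\sum_{s=0}^t\ell_s$ over $\mathcal P$, where $\xi_{T+1}$ is defined in the same way as the other iterates. Induction on $T$ gives
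$$\sum_{t=0}^T\ell_t(\xi_{t+1})\ge\sum_{t=0}^T\ell_t(\xi).$$
Since $\mathcal P\subseteq[0,1]^M$, it follows that $\sum_{t\ge1}\ell_t(\xi_{t+1})\ge\sum_{t\ge1}\ell_t(\xi)-M/(2\eta)$.

Tests for product $i$ contain only users with $c_{ij}\le1$. By our scaling, every coefficient of $\ell_t$, $t\ge1$, has absolute value at most $n$. Projection is nonexpansive, so
$$\ell_t(\xi_{t+1})-\ell_t(\xi_t)\le\eta\|\nabla\ell_t\|^2\le\eta Mn^2.$$
The total loss is at most $M/(2\eta)+\eta TMn^2=\frac32Mn\sqrt T=\delta T/2$. ∎

**Proof of Theorem 2.** Let $V(\xi)=\mathbb E\sum_iF_i(q_i)$ when Algorithm 2 is run on $\xi$. Condition on the history before round $t$, which determines $\xi_t$.

The plans are independent, so fixing $\tau_i=\tau$ in the simulation produces the conditional distribution given $\tau_i=\tau$. By Claim 3,
$$\mathbb E\,\Delta_{\tau,S_\tau,A_\tau}(\xi_t)=p_\tau\,\mathbb E\Bigl[F_i(q_i)-\sum_j\omega_{ij}h(x_{ij},q_{ij})\Bigm|\tau_i=\tau\Bigr].$$
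Summing over the plans gives
$$\mathbb E\,\ell_t(\xi_t)=\alpha W(\xi_t)+V(\xi_t)-\sum_j\mathbb E\sum_i\omega_{ij}h(x_{ij},q_{ij}).$$
For each user $j$, the pairs $(x_{ij},\omega_{ij})$ are independent across products. They satisfy $\omega_{ij}\le x_{ij}\le1$, $\sum_i\mathbb Ex_{ij}=\sum_\tau y_{\tau j}\le u_j$, and $\sum_i\mathbb E\omega_{ij}=\sum_\tau w_{\tau j}$. By Theorem 1, the subtracted sum is at least $\alpha W(\xi_t)$. Thus $\mathbb E\,\ell_t(\xi_t)\le V(\xi_t)$.

By Claim 2, $\ell_t(\xi^*)\ge\alpha(1-\delta)f(O)$ in every run. We now remove the conditioning, and use Claim 5 and $f(O)\ge1/2$ to obtain
$$\frac1T\sum_t\mathbb EV(\xi_t)\ge\bigl(\alpha(1-\delta)-\delta\bigr)f(O).$$
Claim 4 then gives
$$\mathbb Ef(G)\ge\bigl(\alpha(1-\delta)^3-\delta\bigr)f(O)\ge(\alpha-2.6\,\delta)f(O).$$
There are $T$ rounds, each with one projection and at most $M$ simulations, which gives the stated running time. ∎

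### A.3 Hardness

**Proof of Theorem 3.** Set $\epsilon=10^{-5}$, $\beta=1/250$ and $m=\lceil(2/\epsilon)\ln(1/\epsilon)\rceil$. Let $N$ be a large multiple of $4$.

*The instance.* There are $N$ blocks $B_1,\dots,B_N$ of $mN$ users each, and $N$ further private users. Every user accepts one product. There are two kinds of product.

- Each block $v$ has an additive *local* product. Its own private user costs $1$ and has value $\beta/N$. Each user of $B_v$ costs $1/(mN)$ and has value $4\beta/(mN^2)$. All other users cost $1$ and have value $0$.
- There are $3m$ *global* products $(c,a)$, with $c\in\{1,2,3\}$ and $a\in\{1,\dots,m\}$. For them every user costs $4/N^2$.

The hidden data are chosen uniformly and independently. They consist of a coloring of the blocks by $0,1,2,3$, with $N/4$ blocks of each color, and a partition of each $B_v$ into sets $B_{v,1},\dots,B_{v,m}$ of size $N$.

To define the function of product $(c,a)$ on a set $S$, put $s_v=|S\cap B_v|/N$ and $t_v=|S\cap B_{v,a}|/N$, and let
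$$\gamma_v(S)=\max\bigl\{\epsilon,\ e^{-(s_v-t_v)}\kappa(t_v)\bigr\},\qquad
\kappa(t)=\begin{cases}e^{-t},&0\le t\le\epsilon,\\ e^{-\epsilon}(1+\epsilon-t),&\epsilon\le t\le1.\end{cases}$$
Let $X$ be the average of $\gamma_v(S)$ over the blocks of color $c$, and $Y$ its average over the other blocks. Then $Z=(X+3Y)/4$ is the overall average. Define
$$f_{c,a}(S)=\frac{1-\Psi(X,Y)}{3m},\qquad
\Psi(X,Y)=\begin{cases}Z^4,&X+\epsilon\ge Z,\\ (X+\epsilon)(Y-\epsilon/3)^3,&X+\epsilon<Z.\end{cases}$$

*Submodularity.* The function $\kappa$ is positive, decreasing and convex, and $\kappa(t)\le e^{-t}$. Thus $e^{-(s_v-t_v)}\kappa(t_v)$ is a product of two nonnegative, nonincreasing, supermodular set functions, and has the same three properties. Taking the maximum with a constant preserves them. It follows that adding a given user to $S$ lowers at most one of $X$ and $Y$, by an amount that is nonincreasing in $S$.

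On the line $X+\epsilon=Z$ we have $Y-\epsilon/3=Z$. There, both formulas for $\Psi$ have value $Z^4$ and gradient $(Z^3,3Z^3)$. In the second region, $Y-\epsilon/3>Z\ge0$. So the partial derivatives of $\Psi$ are continuous, nonnegative and nondecreasing in each variable on $[0,1]^2$.

If a user lowers $X$ by $r$, its marginal gain is $\frac1{3m}\int_0^r\partial_X\Psi(X-t,Y)\,dt$. This is nonnegative and nonincreasing in $S$, and the same holds for $Y$. Hence $f_{c,a}$ is monotone and submodular. Also $f_{c,a}(\emptyset)=0$.

*The optimum.* Give product $(c,a)$ the sets $B_{v,a}$ for all blocks $v$ of color $c$. This costs exactly $1$ and gives $X=\epsilon$ and $Y=1$, so $\Psi\le2\epsilon$. Local products of color $0$ take their whole blocks, and the others take their private users. Therefore
$$f(O)\ge1-2\epsilon+\tfrac74\beta=1.00698. \tag{5}$$

*Queries do not reveal the hidden data.* Define the public functions
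$$\bar\gamma_v(S)=\max\{\epsilon,e^{-s_v}\},\qquad\bar f(S)=\frac{1-(\operatorname{avg}_v\bar\gamma_v(S))^4}{3m}.$$
We use Hoeffding's inequality (1963): the mean of $r$ samples drawn without replacement from numbers in $[0,1]$ deviates from its expectation by more than $t$ in a given direction with probability at most $e^{-2rt^2}$.

Fix $S$ and $(c,a)$. If $s_v\ge\ln(1/\epsilon)$, then $\gamma_v=\bar\gamma_v=\epsilon$. Otherwise $\mathbb Et_v=s_v/m\le\epsilon/2$. Then, except with probability $e^{-\epsilon^2N/2}$, we have $t_v\le\epsilon$ and hence $\gamma_v=\bar\gamma_v$. With the same bound on the failure probability, the average of $\bar\gamma_v$ over color $c$ is at least its overall average minus $\epsilon$. Thus
$$\Pr[f_{c,a}(S)\ne\bar f(S)]\le(N+1)e^{-\epsilon^2N/2}.$$

Fix the random bits of an algorithm, and count its output sets as additional queries. Run it with $\bar f$ in place of every $f_{c,a}$. The queries in this run do not depend on the hidden data. By a union bound, with probability $1-o(1)$ the real run receives the same answers and returns the same solution, with the same value.

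*The value under the public functions.* Take any feasible solution. Let $\sigma_v$ be the average of $s_v$ over the $3m$ global products, and put $\zeta_v=\sigma_v-1/4$. The global products occupy a fraction $3\sigma_v$ of $B_v$, so $\zeta_v\le1/12$. Their budgets give $\operatorname{avg}_v\zeta_v\le0$.

By Jensen's inequality and $t^4\ge1+4(t-1)$, their total public value is at most
$$1-\bigl(\operatorname{avg}_ve^{-\sigma_v}\bigr)^4\le1-\frac1e-\frac4e\operatorname{avg}_v\bigl(e^{-\zeta_v}-1\bigr).$$
For $\zeta\le1/12$, Taylor's theorem gives $\frac4e(e^{-\zeta}-1)\ge-\frac4e\zeta+\frac23\zeta^2$, since $2e^{-13/12}>2/3$.

Local product $v$ takes either its private user or users of $B_v$. Its value is at most
$$\frac\beta N\max\{1,\,4(1-3\sigma_v)\}=\frac\beta N\bigl(1+6|\zeta_v|-6\zeta_v\bigr).$$
The total value is therefore at most
$$1-\frac1e+\beta+\Bigl(\frac4e-6\beta\Bigr)\operatorname{avg}_v\zeta_v+\operatorname{avg}_v\Bigl(6\beta|\zeta_v|-\frac23\zeta_v^2\Bigr)\ \le\ 1-\frac1e+\beta+\frac{27}2\beta^2\ <\ 0.63634.$$

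Together with (5), this bounds the expected approximation factor, averaged over the hidden data, by $0.63634/1.00698+o(1)$. This is less than $0.632$ for large $N$, so the same bound holds for some fixed choice of the hidden data. ∎
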